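# The Evaluation Complexity of Globally Solving Overdetermined Bi-Lipschitz Nonlinear Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of $\|F(x)\|$ for a continuously differentiable $F:\mathbb R^n\to\mathbb R^m$, $m>n$, which distorts all distances by a factor of at most $1+\eta$ after an unknown linear change of variables. For fixed $\theta\in(0,\pi/2]$, the task is to reduce the initial residual by a fixed factor or to come within a factor $1/\cos\theta$ of its global minimum. The case $\theta=\pi/2$ is root finding. We prove that the logarithm of the worst-case number of evaluations needed by randomized methods is

$$n\,\ln(2+\eta)\,\exp\big(-\theta\sqrt{2\kappa/\eta}\,\big),\qquad \kappa=1+\max_{v\ge0}\frac{v^2}{\cosh^2v}=1.4392\ldots,$$

up to factors depending only on $\theta$ and an additive $O(\ln\ln n)$ term. For root finding with $\eta=c/\ln^2n$, the cost is therefore bounded independently of $n$ when $c<\pi^2\kappa/2=7.10\ldots$, and exponential in a power of $n$ when $c$ is larger. For small $\eta$ the upper bound is attained by a Gauss-Newton method that evaluates the Jacobian at a randomly displaced point. The lower bound holds already for $m=n+1$, and for methods using derivatives of every order.

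**Keywords:** Nonlinear least-squares, overdetermined systems, global minimization, evaluation complexity, randomized algorithms.

## 1 Introduction

Fitting a model with $n$ parameters to $m$ observations leads to the nonlinear least-squares problem

$$r_*\stackrel{\rm def}{=}\min_{x\in\mathbb R^n}\|F(x)\|, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J(x)$. When $m\le n$, a regularity assumption makes this problem globally solvable. If $J$ is $L$-Lipschitz and its singular values are at least $\sigma>0$, the modified Gauss-Newton method of Nesterov (2007) reaches the region of quadratic convergence to a root in $O(1+L\|F(x_0)\|/\sigma^2)$ iterations, in any dimension.

Fitting problems, however, usually have $m>n$. Bellavia, Cartis, Gould, Morini and Toint (2010) extended Nesterov's method to all $m$ and $n$. They proved global convergence to critical points and quadratic convergence near full-rank roots. Full rank forces a critical point to be a root only when $m\le n$, so their analysis does not say how to find a root of an overdetermined system. Later complexity bounds, such as those of Cartis, Gould and Toint (2013), also allow termination at a critical point. The recent lower bounds of Yudin and Gasnikov (2026) for Gauss-Newton-type methods are built on a single equation.

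When can an overdetermined problem be solved globally, and at what cost? A natural counterpart of Nesterov's assumption is that the observations determine the parameters stably:

$$\|A(x-y)\|\le\|F(x)-F(y)\|\le(1+\eta)\|A(x-y)\|\quad\text{for all }x,y\in\mathbb R^n, \tag{1.2}$$

for some nonsingular matrix $A$. Every full-rank linear problem satisfies (1.2) with $\eta=0$, however ill-conditioned it is. The *distortion* $\eta$ thus measures nonlinearity alone.

Stability estimates of this kind are common in inverse problems. They yield local convergence (de Hoop, Qiu and Scherzer, 2012), and global convergence after a grid search for a starting point (Alberti and Santacesaria, 2022). Unlike the tangential cone condition of Hanke, Neubauer and Scherzer (1995), they constrain only the length of $F(x)-F(y)$, and not its direction.

We determine the evaluation complexity of (1.1) under (1.2), for all $m>n$ and $\eta>0$, up to constant factors in the exponent and logarithmic prefactors. For a fixed approximation factor $1/\cos\theta$, with $\theta=\pi/2$ standing for root finding, the exponent is

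$$\Lambda\stackrel{\rm def}{=}n\,\ln(2+\eta)\,\exp\big(-\theta\sqrt{2\kappa/\eta}\,\big). \tag{1.3}$$

Here $\kappa=1+\ell^2$, and $\ell=\max_{v\ge0}v/\cosh v=0.6627\ldots$ is the Laplace limit. This has three consequences.

- For every fixed $\eta>0$, root finding with $m=n+1$ takes exponentially many evaluations in $n$. This holds even when all the quantities in Nesterov's bound are independent of $n$.
- For $\eta=c/\ln^2n$, the cost of root finding jumps from dimension-free to superpolynomial at $c=\pi^2\kappa/2$.
- For $c$ below that value, the threshold for approximating a nonzero $r_*$ with polynomially many evaluations is the factor $1/\cos\sqrt{c/(2\kappa)}$.

Exponential lower bounds are classical for general global optimization (Nemirovski and Yudin, 1983) and for fixed points (Hirsch, Papadimitriou and Vavasis, 1989). We use the familiar device of hiding the solution in a region that the method is unlikely to visit. Su, Zhang and Zhao (2026) prove a curse of dimensionality for deterministic methods seeking a promised stationary point of a function with a uniformly nonsingular Hessian. These results do not treat (1.2).

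Our geometric starting point is due to John (1961): the derivative of a near-isometry has small mean oscillation, yet may rotate from scale to scale, as it does along a logarithmic spiral. Astala, Iwaniec, Prause and Saksman (2015) give sharp rotation bounds for maps of the plane to itself. Spiral curves whose distortion is quadratic in their rate of rotation are used by Mahabadi, Makarychev, Makarychev and Razenshteyn (2018). Here we need the asymptotically exact rate in positive codimension, an $n$-dimensional map that attains it, and an algorithm that exploits it.

Section 2 defines the problem and the method. Section 3 bounds the number of iterations of the method, and Section 4 gives lower bounds for all methods. The two are combined in Section 5, and Section 6 concludes.

Norms are Euclidean, $J^+$ is the pseudo-inverse, $F_k=F(x_k)$, and $\angle(a,b)\in[0,\pi]$ is the angle between two nonzero vectors. We write

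$$D=1+\eta,\qquad \omega=\sqrt{D^2-1},\qquad \gamma=\omega/\sqrt\kappa. \tag{1.4}$$

## 2 The method

We work with the following class of problems.

**Assumption 2.1** *The map $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and satisfies (1.2) for a given $\eta>0$ and some nonsingular $n\times n$ matrix $A$, which is not known to the method.*

Under this assumption $\|F\|$ is coercive, and we fix a global minimizer $x^*$. Given a starting point $x_0$, an angle $\theta\in(0,\pi/2]$ and a tolerance $\epsilon\in(0,\frac12]$, we call $x$ a *$(\theta,\epsilon)$-solution* if

$$\|F(x)\|\le\epsilon\|F_0\|\qquad\text{or}\qquad\|F(x)\|\cos\theta<r_*. \tag{2.1}$$

If $r_*=0$, only the first alternative is possible. If $\theta=\pi/2$ and $r_*>0$, the second always holds. The case $\theta=\pi/2$ is therefore precisely the task of solving consistent systems.

A *method* evaluates $F$ and $J$ at adaptively and possibly randomly chosen points, the first of which is $x_0$. It returns the evaluated point of least residual. We denote by

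$$Q=Q(n,m,\eta,\theta,\epsilon)$$

the least $N$ for which some method uses at most $N$ points and returns a $(\theta,\epsilon)$-solution with probability at least $\frac12$, for every $x_0$ and every $F$ satisfying Assumption 2.1. Arithmetic operations are not counted.

We shall see in Section 4 that, for every $\eta>0$, a consistent problem in this class can have a strict local minimizer with nonzero residual. The model $\|F_k+J(x_k)p\|$ of Nesterov (2007) and Bellavia et al. (2010) gives no step at such a point, however it is regularized. We therefore take the Jacobian from a random point whose distance from $x_k$ is comparable to the residual. Sampling derivatives near the iterate is reminiscent of gradient sampling (Burke, Lewis and Overton, 2005), although here the radius does not shrink at critical points. The resulting direction is assessed by a symmetric difference on the same large scale.

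> **Algorithm 2.1: Displaced Gauss-Newton (DGN) Algorithm**
>
> A point $x_0$ and a constant $\alpha\in(0,1]$ are given. Set $B_0=J(x_0)^TJ(x_0)$ and $\Delta_0=\|F_0\|$.
>
> For $k=0,1,\ldots$, while $F_k\neq0$:
>
> **Step 1:** Draw an independent standard normal vector $\zeta_k\in\mathbb R^n$, and set
> $$y_k=x_k+\frac{\Delta_k}{\sqrt n}B_0^{-1/2}\zeta_k,\qquad p_k=-J(y_k)^+F_k.$$
>
> **Step 2:** Compute
> $$\rho_k=\frac{\|F(x_k-p_k)\|^2-\|F(x_k+p_k)\|^2}{4\Delta_k^2}.$$
>
> **Step 3:** Set $x_{k+1}=x_k+\rho_kp_k$ if $\rho_k\ge\alpha$, and $x_{k+1}=x_k$ otherwise.
>
> **Step 4:** Set $\Delta_{k+1}=\|F_{k+1}\|$ if $\|F_{k+1}\|\le\frac12\Delta_k$, and $\Delta_{k+1}=\Delta_k$ otherwise.

An iteration uses at most four new points and solves one linear least-squares problem. It is *successful* if $\rho_k\ge\alpha$. A successful iteration need not decrease the residual.

A *phase* is a maximal run of iterations with the same value $\Delta$ of $\Delta_k$. The residual equals $\Delta$ at the first iterate of a phase and exceeds $\Delta/2$ throughout it.

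The law of the iterates is invariant under linear changes of variables. In analysing upper bounds we may therefore assume that $B_0=I$, and we do so from now on.

**Lemma 2.1** *Suppose that Assumption 2.1 holds and $B_0=I$. Then $\|v\|/D\le\|Av\|\le\|v\|$ for all $v$, and*

$$D^{-1}\|x-y\|\le\|F(x)-F(y)\|\le D\|x-y\|. \tag{2.2}$$

*Moreover, the singular values of $J(x)$ lie in $[1/D,D]$, and $\|(J(x)^TJ(x))^{-1}-I\|\le\omega^2$.*

**Proof.** Taking difference quotients in (1.2) gives $\|Av\|\le\|J(x)v\|\le D\|Av\|$. At $x=x_0$ the middle term is $\|v\|$, which proves the first claim. The others follow from it and (1.2). □

## 3 Global Convergence Analysis

Assumption 2.1 is in force throughout this section. Our first tool is a form of an inequality of Zarantonello (1971).

**Lemma 3.1** *Let $Y$ be a random vector in $\mathbb R^n$ with finitely many values and mean $\bar y$. Then*

$$\|\mathbb EF(Y)-F(\bar y)\|^2\le\omega^2\,\mathbb E\|Y-\bar y\|^2.$$

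**Proof.** Let $Y'$ be an independent copy of $Y$. The left-hand side equals

$$\mathbb E\|F(Y)-F(\bar y)\|^2-\tfrac12\mathbb E\|F(Y)-F(Y')\|^2.$$

By (1.2), this is at most

$$D^2\,\mathbb E\|A(Y-\bar y)\|^2-\tfrac12\mathbb E\|A(Y-Y')\|^2=\omega^2\,\mathbb E\|A(Y-\bar y)\|^2.$$

It remains to use $\|A\|\le1$. □

We deduce that, on each scale $\Delta\ge r_*$, the squared residual is close to a quadratic with identity Hessian up to a factor of two. The error does not depend on the dimension. The approximation by an affine function in the proof is in the spirit of Kalton (1978).

**Lemma 3.2** *Suppose that $\omega\le\frac14$, $\Delta>0$ and $\Delta\ge r_*$. Let $U$ be the open ball of radius $8\Delta$ about $x^*$. There exist $\hat x\in\mathbb R^n$ and $\hat q\in\mathbb R$ such that*

$$\|\hat x-x^*\|\le\tfrac32\Delta,\qquad\|F(\hat x)\|\le r_*+16\omega\Delta, \tag{3.1}$$

*and*

$$\Big|\,\|F(y)\|^2-\hat q-\|y-\hat x\|^2\Big|\le48\,\omega\Delta^2\quad\text{for all }y\in U. \tag{3.2}$$

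**Proof.** Let $\phi(y)=\langle F(x^*),F(y)-F(x^*)\rangle$ and $E=8\omega r_*\Delta$. For $y\in U$, let $\phi^-(y)$ and $\phi^+(y)$ be the infimum and supremum of $\mathbb E\phi(Y)$ over all $Y$ with finitely many values in $U$ and mean $y$. Then $\phi^-$ is convex, $\phi^+$ is concave, and $\phi^-\le\phi\le\phi^+$.

Any such $Y$ satisfies $\mathbb E\|Y-y\|^2\le64\Delta^2$, so Lemma 3.1 gives

$$\phi^+-E\le\phi\le\phi^-+E.$$

By the separation theorem, some affine function lies between the concave function $\phi^+-E$ and the convex function $\phi^-+E$. It differs from $\phi$ by at most $E$ on $U$. Let $\xi$ be its gradient. Since $\phi(x^*)=0$,

$$|\phi(y)-\langle\xi,y-x^*\rangle|\le2E\quad\text{on }U.$$

The function $\phi$ is $Dr_*$-Lipschitz. Comparing values along a diameter of $U$ gives $16\Delta\|\xi\|\le16\Delta Dr_*+2E$, and thus $\|\xi\|\le(D+\omega)r_*\le\frac32\Delta$.

Set $\hat x=x^*-\xi$ and $\hat q=r_*^2-\|\xi\|^2$. We have

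$$\|F(y)\|^2=r_*^2+2\phi(y)+\|F(y)-F(x^*)\|^2.$$

By (2.2), the last term differs from $\|y-x^*\|^2$ by at most $64\omega^2\Delta^2$. The left-hand side of (3.2) is therefore at most

$$32\omega r_*\Delta+64\omega^2\Delta^2\le48\omega\Delta^2.$$

At $y=\hat x$, the sharper of these bounds yields

$$\|F(\hat x)\|^2\le r_*^2+32\omega r_*\Delta+64\omega^2\Delta^2\le(r_*+16\omega\Delta)^2.\qquad\square$$

The distance to $\hat x$ measures progress within a phase.

**Lemma 3.3** *Suppose that $200\omega\le\alpha\le1$. Consider a phase with $\Delta_k=\Delta$, let $\hat x$ be given by Lemma 3.2, and set $d_k=\|x_k-\hat x\|$. At every iteration of the phase, $d_k\le4\Delta$ and*

$$\Big|\rho_k-\frac{\langle\hat x-x_k,p_k\rangle}{\Delta^2}\Big|\le24\omega. \tag{3.3}$$

*The phase contains at most $64/\alpha^2$ successful iterations.*

**Proof.** Let $k_0$ be the first iteration of the phase. Since $r_*\le\|F_{k_0}\|=\Delta$, (2.2) gives $\|x_{k_0}-x^*\|\le2D\Delta$. Hence $d_{k_0}\le4\Delta$ by (3.1).

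Suppose inductively that $d_k\le d_{k_0}$. Then $\|x_k-x^*\|\le\frac{11}2\Delta$. Applying (3.2) at $x_k$ and at $x_{k_0}$ gives $\|F_k\|^2\le(1+96\omega)\Delta^2$. Since $\omega\le1/200$,

$$\|p_k\|^2\le D^2(1+96\omega)\Delta^2\le\tfrac32\Delta^2.$$

Both points $x_k\pm p_k$ thus lie in $U$. Applying (3.2) at these points and subtracting proves (3.3).

If iteration $k$ is unsuccessful, then $d_{k+1}=d_k$. If it is successful, then $48\omega\le\rho_k/4$, and

$$d_{k+1}^2\le d_k^2-2\rho_k(\rho_k-24\omega)\Delta^2+\tfrac32\rho_k^2\Delta^2\le d_k^2-\tfrac14\alpha^2\Delta^2.$$

This completes the induction. The final claim follows from $d_{k_0}^2\le16\Delta^2$. □

We must next bound the probability of success. The displacement $y_k-x_k$ has length about $\Delta$, but its component towards $\hat x$ is only about $\Delta/\sqrt n$. We therefore need to know how far the chords of $F$ along a line can turn between these two scales. This is where the constant $\kappa$ arises. For a function $w$ and a bounded interval $\mathcal I$, we write $w_{\mathcal I}$ for the mean of $w$ over $\mathcal I$.

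**Lemma 3.4** *Let $b\in\mathbb R^n$, $\|u\|=1$, $d>0$ and $w(t)=J(b+tdu)u$. For every bounded interval $\mathcal I$,*

$$\|w_{\mathcal I}\|\ge\frac1D\qquad\text{and}\qquad\frac1{|\mathcal I|}\int_{\mathcal I}\|w(t)-w_{\mathcal I}\|^2dt\le\omega^2. \tag{3.4}$$

*Furthermore, there is an absolute constant $C_0$ such that, if $\omega\le1/C_0$, $s\in(0,1]$ and $\gamma\ln(1/s)\le\pi/2$, then*

$$\angle\big(w_{[-s,s]},w_{[-1,1]}\big)\le\gamma\ln(1/s)+C_0\omega. \tag{3.5}$$

**Proof.** The mean $w_{\mathcal I}$ is a difference quotient of $F$ in the direction $u$. Thus $\|w_{\mathcal I}\|\ge\|Au\|\ge1/D$, while $\|w(t)\|\le D\|Au\|$ for all $t$. The mean of $\|w-w_{\mathcal I}\|^2$ is the mean of $\|w\|^2$ minus $\|w_{\mathcal I}\|^2$, which is at most $\omega^2\|Au\|^2\le\omega^2$. This proves (3.4).

To prove (3.5), we construct a weighted mean of $w$ whose derivative with respect to the scale is controlled by (3.4). Let $v$ maximize $v/\cosh v$, and set $a=e^{-2v}$ and $\mathcal I_0=[-a,1]$.

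If $t$ is uniformly distributed on $\mathcal I_0$, then $\ln|t|$ is the sum of two independent variables. One is the logarithm of a uniform variable on $(0,1)$, and has variance 1. The other equals $\ln a$ with probability $a/(1+a)$, and zero otherwise. The variance of $\ln|t|$ is therefore

$$1+\frac{a\ln^2a}{(1+a)^2}=1+\frac{v^2}{\cosh^2v}=\kappa.$$

Let $\psi(t)$ be $\ln|t|$ minus its mean over $\mathcal I_0$, and define the even function

$$\Psi(t)=\psi(t)\,\frac{\mathbf 1_{\mathcal I_0}(t)+\mathbf 1_{-\mathcal I_0}(t)}{2(1+a)}.$$

Then $\int\Psi=0$ and $\int\Psi(t)\ln|t|\,dt=\kappa$. Since $\psi$ has mean zero on each of $\pm\mathcal I_0$, the Cauchy-Schwarz inequality and (3.4) on the intervals $\pm s\mathcal I_0$ give

$$\Big\|\int w(st)\Psi(t)\,dt\Big\|\le\omega\sqrt\kappa\quad\text{for all }s>0. \tag{3.6}$$

Now set

$$H(\tau)=-\frac1\kappa\int_0^\tau\Psi(t)\,dt\quad(\tau\ge0),\qquad K(t)=\frac{H(|t|)}{|t|}.$$

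The function $K$ vanishes outside $[-1,1]$ and has only a logarithmic singularity at zero, so it is square integrable. Integration by parts gives

$$\int K=\frac2\kappa\int_0^1\Psi(t)\ln t\,dt=1.$$

Consider the weighted mean

$$W(s)=\int w(st)K(t)\,dt=\int w(\tau)\,\frac{H(|\tau|/s)}{|\tau|}\,d\tau.$$

The derivative of $H(|\tau|/s)/|\tau|$ with respect to $s$ is $\Psi(\tau/s)/(\kappa s^2)$. As $w$ is bounded and $\Psi$ is integrable, Fubini's theorem shows that $W$ is locally absolutely continuous on $(0,\infty)$. By (3.6), for almost every $s$,

$$\|W'(s)\|=\frac1{\kappa s}\Big\|\int w(st)\Psi(t)\,dt\Big\|\le\frac\gamma s. \tag{3.7}$$

Using $\int K=1$, the Cauchy-Schwarz inequality and (3.4), we also obtain

$$\|W(s)-w_{[-s,s]}\|\le\sqrt2\,\|K\|_{L^2}\,\omega.$$

For small $\omega$, it follows that $\|W(s)\|\ge1-O(\omega)$ and $\angle(W(s),w_{[-s,s]})=O(\omega)$, with absolute constants. The unit vector $W/\|W\|$ moves with speed at most $\|W'\|/\|W\|$. Integrating (3.7) thus gives

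$$\angle(W(s),W(1))\le(1+O(\omega))\,\gamma\ln(1/s).$$

Since $\gamma\ln(1/s)\le\pi/2$, (3.5) follows. □

**Lemma 3.5** *For every $\theta\in(0,\pi/2]$ there are constants $M\ge2$ and $c_0>0$, depending only on $\theta$, with the following property. Suppose that*

$$200\,\omega\le\alpha\le\theta/M \tag{3.8}$$

*and that $x_k$ is not a $(\theta,\epsilon)$-solution. Then, conditionally on the past, iteration $k$ is successful with probability at least*

$$P\stackrel{\rm def}{=}c_0\exp\big(-8n\,e^{-2(\theta-M\alpha)/\gamma}\big).$$

**Proof.** Constants in $O(\cdot)$ depend only on $\theta$, and in particular not on $M$. By (3.8), we can make $\omega$ as small as needed by taking $M$ large. Write $\Delta=\Delta_k$, $R=\|F_k\|>\Delta/2$ and $\nu=-F_k/R$, and let $\hat x$ be as in Lemma 3.3.

We first examine the chord

$$z=F(\hat x)-F_k=R\nu+F(\hat x).$$

Since (2.1) fails, $r_*\le R\cos\theta$. By (3.1),

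$$\|F(\hat x)\|\le R(\cos\theta+32\omega)\le\tfrac12R(1+\cos\theta).$$

With $c_1=(1-\cos\theta)/8$, we deduce that $\|z\|\ge2c_1\Delta$ and

$$\angle(z,\nu)\le\arcsin(\cos\theta+32\omega)\le\frac\pi2-\theta+O(\omega). \tag{3.9}$$

Write $\hat x-x_k=du$ with $\|u\|=1$. By (2.2) and Lemma 3.3, $c_1\Delta\le d\le4\Delta$.

We next pass to the parallel line through $y_k$. Decompose $y_k=b+tdu$ with $b-x_k$ orthogonal to $u$. Then $b$ and $t$ are independent, and $t$ is normal with mean zero and standard deviation $\Delta/(d\sqrt n)$. By Markov's inequality, $\|b-x_k\|\le2\Delta$ with probability at least $\frac34$. Fix such a $b$, and let $w$ be as in Lemma 3.4.

Consider two distributions. The first gives weights $\frac13,\frac23$ to $b+du$ and $x_k$. The second gives weights $\frac13,\frac23$ to $b-du$ and $\hat x$. They have the same mean and are supported within $6\Delta$ of $x_k$. The corresponding expectations of $F$ differ by $\frac23(d\,w_{[-1,1]}-z)$. Applying Lemma 3.1 to both gives $\|d\,w_{[-1,1]}-z\|\le18\omega\Delta$, so that

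$$\angle(w_{[-1,1]},z)=O(\omega). \tag{3.10}$$

Now set

$$\beta=M\alpha\le\theta,\qquad s=\max\big[e^{-(\theta-\beta)/\gamma},\,n^{-1/2}\big]\le1.$$

Then $\gamma\ln(1/s)\le\theta-\beta$. Combining (3.5), (3.9) and (3.10), and using $\omega\le\beta/M$, we obtain for large $M$ that

$$\angle(w_{[-s,s]},\nu)\le\frac\pi2-\beta+O(\omega)\le\frac\pi2-\frac\beta2.$$

Hence $\langle w_{[-s,s]},\nu\rangle\ge\sin(\beta/2)/D\ge\beta/4$.

Let $\mathcal T$ be the set of $t\in[-s,s]$ with $\|w(t)-w_{[-s,s]}\|\le2\omega$. By (3.4) and Chebyshev's inequality, $\mathcal T$ has measure at least $3s/2$. Suppose that $t\in\mathcal T$. With $J=J(y_k)$, we have $p_k=R(J^TJ)^{-1}J^T\nu$ and $Ju=w(t)$. Lemma 2.1 then yields

$$\langle p_k,u\rangle\ge R\big(\langle\nu,w(t)\rangle-D\omega^2\big)\ge R\big(\tfrac14\beta-3\omega\big)\ge\tfrac1{16}\beta\Delta.$$

By (3.3), $\rho_k\ge c_1M\alpha/16-24\omega$. This is at least $\alpha$ if $M\ge32/c_1$, and the iteration is then successful.

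Finally, the density of $t$ on $[-s,s]$ is at least $c_1\sqrt{n/(2\pi)}\,e^{-8ns^2}$. Since $s\sqrt n\ge1$, the probability of success is at least

$$\frac34\cdot\frac32\cdot\frac{c_1}{\sqrt{2\pi}}\,e^{-8ns^2}.$$

The result follows from $ns^2\le1+ne^{-2(\theta-\beta)/\gamma}$. □

We can now bound the total work.

**Theorem 3.6** *Suppose that Assumption 2.1 holds, that $\theta\in(0,\pi/2]$ and $\epsilon\in(0,\frac12]$, and that $\alpha$ satisfies (3.8). Let $k_*$ be the first index at which Algorithm DGN has a $(\theta,\epsilon)$-solution as its iterate. Then*

$$\mathbb E\,k_*\le\frac C{\alpha^2}\,\ln\frac1\epsilon\;\exp\big(8n\,e^{-2(\theta-M\alpha)/\gamma}\big), \tag{3.11}$$

*where $C$ and $M$ depend only on $\theta$.*

**Proof.** Every phase that starts before $k_*$ has $\Delta>\epsilon\|F_0\|$, and $\Delta$ is at least halved from one phase to the next. There are thus at most $2\log_2(1/\epsilon)$ such phases. By Lemma 3.3, at most $128\alpha^{-2}\log_2(1/\epsilon)$ iterations before $k_*$ are successful. By Lemma 3.5, the expected number of these is at least

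$$P\sum_{k\ge0}\Pr[k<k_*]=P\,\mathbb E\,k_*.$$

Comparing the two bounds gives (3.11). □

No Lipschitz continuity of $J$ has been used. If $J$ is $L$-Lipschitz in the normalized variables and $r_*=0$, the usual fast local rate is also available. The ordinary Gauss-Newton step $x_+=x-J(x)^+F(x)$ satisfies

$$x_+-x^*=J(x)^+\big[F(x^*)-F(x)-J(x)(x^*-x)\big],$$

so that $\|F(x_+)\|\le\frac12D^4L\|F(x)\|^2$ by Lemma 2.1. Switching to such steps once $\|F_k\|\le1/(D^4L)$ gives quadratic convergence.

## 4 Lower Bounds for Arbitrary Methods

We now strengthen the oracle: evaluating a point may reveal the derivatives of $F$ of every order at that point. It suffices to treat $m=n+1$, because zero components can be appended to $F$. We take $x_0=0$.

### 4.1 Twisting a hidden direction

Fix a unit vector $u\in\mathbb R^n$, and write $x=z+tu$ with $z$ orthogonal to $u$. We shall rotate the component $tu$ into the additional coordinate, through an angle that depends on $x$.

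The permitted variation of this angle is described by the hyperbolic metric of the half-space. For $t,t'\ne0$, the hyperbolic distance $d_H(x,x')$ between $(z,|t|)$ and $(z',|t'|)$ is given by

$$\|z-z'\|^2+(|t|-|t'|)^2=4|tt'|\sinh^2\big(\tfrac12d_H(x,x')\big). \tag{4.1}$$

**Lemma 4.1** *Let $\bar\gamma=\omega/\sqrt{\kappa+\ell^2\omega^2}$. Suppose that $\Theta:\mathbb R^n\to\mathbb R$ satisfies $|\Theta(x)-\Theta(x')|\le\bar\gamma\,d_H(x,x')$ whenever $tt'\ne0$. Then*

$$G(x)=\big(z+t\cos\Theta(x)\,u,\ \ t\sin\Theta(x)\big)\in\mathbb R^{n+1}$$

*satisfies (1.2) with $A=(1-\ell^2\bar\gamma^2)^{1/2}I$.*

**Proof.** Direct calculation gives

$$\|G(x)-G(x')\|^2=\|x-x'\|^2+4tt'\sin^2\frac{\Theta(x)-\Theta(x')}2. \tag{4.2}$$

The last term vanishes if $tt'=0$. Otherwise its absolute value is at most $4|tt'|\bar\gamma^2v^2$, where $v=\frac12d_H(x,x')$.

If $tt'>0$, this term is nonnegative, and (4.1) gives $\|x-x'\|^2=4|tt'|\sinh^2v$. If $tt'<0$, it is nonpositive, and (4.1) gives $\|x-x'\|^2=4|tt'|\cosh^2v$. Since $v\le\sinh v$ and $v\le\ell\cosh v$, we obtain in all cases

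$$(1-\ell^2\bar\gamma^2)\|x-x'\|^2\le\|G(x)-G(x')\|^2\le(1+\bar\gamma^2)\|x-x'\|^2.$$

Finally, $\ell\bar\gamma<1$ and

$$\frac{1+\bar\gamma^2}{1-\ell^2\bar\gamma^2}=\frac{\kappa+(1+\ell^2)\omega^2}{\kappa}=D^2.\qquad\square$$

Observe that $\bar\gamma=\gamma(1+O(\omega^2))$. The rate of rotation allowed by Lemma 4.1 thus matches the rate in (3.5).

**Theorem 4.2** *Let $m>n\ge1$, $\eta>0$, $\theta\in(0,\pi/2]$ and $\epsilon\in(0,\frac12]$. Then*

$$Q\ge\frac14\exp\Big(\frac n{400}\,e^{-\theta\sqrt{2\kappa/\eta}}\Big). \tag{4.3}$$

*In addition, every deterministic method needs more than $n$ points. Both statements remain true if derivatives of all orders are available and $A$ is a known multiple of the identity. They are witnessed by infinitely differentiable maps whose derivatives of each order $j\ge1$ are bounded in operator norm by constants depending only on $j$, $\eta$ and $\theta$.*

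**Proof.** Let $T=\theta/\bar\gamma+1$. Choose an infinitely differentiable $h:[0,\infty)\to[0,\theta]$ that equals $\theta$ near zero, vanishes on $[T,\infty)$, and satisfies $|h'|\le\bar\gamma$. Define $\Theta(x)=h(d_H(x,u))$ for $t\ne0$, and $\Theta(x)=0$ for $t=0$. The triangle inequality for the hyperbolic metric shows that Lemma 4.1 applies. Set

$$F_u(x)=G(x)-(0,1/\sin\theta).$$

By (4.1), $\cosh d_H(x,u)=(1+\|x\|^2)/(2|t|)$. Hence $F_u$ equals the affine map $F^{\rm lin}(x)=(x,-1/\sin\theta)$ outside the compact set

$$S_u=\big\{x:\ 2|\langle x,u\rangle|\cosh T\ge1+\|x\|^2\big\}.$$

The angle $\Theta$ is a smooth function of $2|t|/(1+\|x\|^2)$, constant when this ratio is near 0 or near 1. It is therefore a smooth function of the pair $(t,\|x\|^2)$, and this function does not depend on $n$. Since $\|x\|\le2\cosh T$ on $S_u$, the smoothness and derivative claims follow.

We have $\Theta(u)=\theta$, and so

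$$r_*\le\|F_u(u)\|=\frac{\cos\theta}{\sin\theta}.$$

Outside $S_u$, on the other hand, $\|F_u(x)\|\ge1/\sin\theta=\|F_u(0)\|$. No point outside $S_u$ is therefore a $(\theta,\epsilon)$-solution.

Now choose $u$ uniformly on the unit sphere. A point of $S_u$ is nonzero and satisfies $|\langle x,u\rangle|\ge\delta\|x\|$, where $\delta=1/\cosh T$. For fixed $x\neq0$, the spherical cap estimate (Ball, 1997, Lemma 2.2) bounds the probability of this inequality by $2e^{-n\delta^2/2}$.

Fix the random choices of a method using at most $N$ points, and run it on $F^{\rm lin}$. The resulting points do not depend on $u$. If none lies in $S_u$, the run on $F_u$ is identical, and fails. Averaging over $u$ and the random choices, we find that the probability of success is at most $2Ne^{-n\delta^2/2}$ for some $u$. Thus $Q\ge\frac14e^{n\delta^2/2}$.

To estimate $\delta$, note that

$$\frac1{\bar\gamma}=\sqrt{\frac\kappa{\omega^2}+\ell^2}\le\sqrt{\frac\kappa{2\eta}}+1.$$

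It follows that $\delta^2\ge e^{-2T}\ge e^{-\pi-2}e^{-\theta\sqrt{2\kappa/\eta}}$. Since $2e^{\pi+2}<400$, (4.3) holds.

Finally, suppose that a deterministic method uses at most $n$ points on $F^{\rm lin}$. One of them is the origin, so some unit vector $u$ is orthogonal to them all. The method then fails on $F_u$. □

For $\theta=\pi/2$, the map $F_u$ has the root $u$, while the origin is a strict local minimizer with residual 1. The singular values of its Jacobian lie in $[1/D,D]$ everywhere, and for fixed $\eta$ its Jacobian has a Lipschitz constant independent of $n$. A single surplus equation thus turns Nesterov's dimension-free bound into an exponential one.

### 4.2 Large distortion

When $\eta$ is large, a simpler construction gives a stronger bound.

**Theorem 4.3** *Let $m>n\ge1$, $D\ge6$, $\theta\in(0,\pi/2]$ and $\epsilon\in(0,\frac12]$. Then $Q\ge\frac12(D/6)^n$, even if derivatives of all orders are available.*

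**Proof.** Let $\varrho=6/D$ and $\|u\|\le1$. Choose a smooth $(2/\varrho)$-Lipschitz function $\phi_u$ with $\phi_u(u)=1$ that vanishes outside the closed ball of radius $\varrho$ about $u$. Set

$$F_u(x)=\big(x-\phi_u(x)u,\ \ \phi_u(x)-1\big).$$

Then $F_u(u)=0$. With $\lambda=\phi_u(x)-\phi_u(y)$, we have $F_u(x)-F_u(y)=(x-y-\lambda u,\lambda)$, and consequently

$$\frac{\|x-y\|}{\sqrt2}\le\|F_u(x)-F_u(y)\|\le\Big(1+\frac{2\sqrt2}\varrho\Big)\|x-y\|.$$

The ratio of the two constants is $\sqrt2+2D/3\le D$, so (1.2) holds.

Choose $u$ uniformly in the unit ball. A fixed point is within distance $\varrho$ of $u$ with probability at most $\varrho^n$. As in the proof of Theorem 4.2, a method using $N$ points sees only the affine map $(x,-1)$ with probability at least $1-N\varrho^n$. In that event it finds no residual below the initial one, and fails. □

## 5 The Complexity of the Global Problem

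The upper and lower bounds agree up to a constant factor in the exponent.

**Theorem 5.1** *Let $m>n\ge1$, $\eta>0$, $\theta\in(0,\pi/2]$ and $\epsilon\in(0,\frac12]$, and let $\Lambda$ be given by (1.3). The randomized evaluation complexity under Assumption 2.1 satisfies*

$$\tfrac14\,e^{c_2\Lambda}\ \le\ Q\ \le\ C\,\ln^2(2n)\,\ln(1/\epsilon)\;e^{C\Lambda}, \tag{5.1}$$

*where $c_2>0$ is an absolute constant and $C$ depends only on $\theta$.*

**Proof.** For $D\le36$, the factor $\ln(2+\eta)$ is bounded, and the lower bound follows from Theorem 4.2. For $D>36$, it follows from Theorem 4.3, because

$$(D/6)^n\ge D^{n/2}\ge(2+\eta)^{n/4}\ge e^{\Lambda/4}.$$

For the upper bound, we first show that

$$Q\le C\,(1+1/\eta)\,\ln(1/\epsilon)\,e^{C\Lambda}\quad\text{for all }\eta>0. \tag{5.2}$$

Here and below, $C$ denotes constants depending only on $\theta$. Let $\eta_0$ be the value of $\eta$ at which $200\omega=\theta/M$.

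Suppose that $\eta\le\eta_0$. Apply Theorem 3.6 with $\alpha=200\omega$. Then $M\alpha/\gamma=200M\sqrt\kappa$ depends only on $\theta$, and

$$\frac1\gamma=\sqrt{\frac\kappa{2\eta+\eta^2}}\ge\sqrt{\frac\kappa{2\eta}}\,\Big(1-\frac\eta4\Big)\ge\sqrt{\frac\kappa{2\eta}}-1.$$

The exponent in (3.11) is therefore at most $C\Lambda$, while $\alpha^{-2}\le1/\eta$. Stop the algorithm after twice the number of iterations on the right of (3.11). Markov's inequality then gives (5.2).

Suppose now that $\eta>\eta_0$. We use a grid search in the variables of Lemma 2.1. Let $x$ be a point that is not a solution, and set $R=\|F(x)\|$ and $\chi=(1-\cos\theta)/2$. By (2.2), $x^*$ lies in the ball of radius $2DR$ about $x$. The standard volume bound shows that this ball has a $(\chi R/D)$-net with at most $(1+4D^2/\chi)^n$ points. One of them has residual at most

$$r_*+\chi R\le(1-\chi)R.$$

Moving to the best point and repeating yields a solution in at most $\lceil\chi^{-1}\ln(1/\epsilon)\rceil$ rounds. Since $\eta>\eta_0$, we have $n\ln(1+4D^2/\chi)\le C\Lambda$, and (5.2) again holds.

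Finally, let $\eta_n=2\kappa\theta^2/\ln^2(2n)$. If $\eta\ge\eta_n$, then (5.2) implies the upper bound in (5.1). If $\eta<\eta_n$, then Assumption 2.1 also holds with $\eta_n$ in place of $\eta$. We apply (5.2) with that value, for which $\Lambda=\frac12\ln(2+\eta_n)\le2$. □

For fixed $\theta$ and $\epsilon$, the complexity is thus polynomial in $n$ if and only if $\Lambda=O(\ln n)$. The transition occurs when $\eta$ is of order $1/\ln^2n$, and we can locate it exactly.

**Corollary 5.2** *Fix $c>0$ and $\theta\in(0,\pi/2]$. Let $m>n$, $\eta=c/\ln^2n$ and $\theta_c=\sqrt{c/(2\kappa)}$.*

*i) If $\theta>\theta_c$, then for all sufficiently large $n$ and every $F$ satisfying Assumption 2.1, Algorithm DGN with a suitable constant $\alpha$ finds a $(\theta,\epsilon)$-solution in $O(\ln(1/\epsilon))$ expected evaluations. The constants depend only on $c$ and $\theta$.*

*ii) If $\theta<\theta_c$, then for fixed $\epsilon$ and $n\to\infty$,*

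$$\ln Q\asymp n^{1-\theta/\theta_c}.$$

*In particular, the threshold for solving consistent systems is $c=\pi^2\kappa/2$. For smaller $c$, the threshold for the approximation factor in (2.1) is $1/\cos\theta_c$.*

**Proof.** *i)* Choose $\alpha>0$ with $\theta-M\alpha>\theta_c$. Since $\omega\to0$, (3.8) holds for large $n$. Moreover, $\gamma\ln n\to2\theta_c$, so that $ne^{-2(\theta-M\alpha)/\gamma}\to0$. Theorem 3.6 gives the claim.

*ii)* In this case $\Lambda=\ln(2+\eta)\,n^{1-\theta/\theta_c}$, and the claim follows from Theorem 5.1. □

Randomization is essential in part *i)*, since by Theorem 4.2 a deterministic method needs more than $n$ evaluations for every $\eta>0$.

## 6 Conclusions and perspectives

We have determined the cost of globally solving overdetermined least-squares problems that satisfy the two-sided stability estimate (1.2). For each fixed approximation factor, the bounds agree up to constants in the exponent and logarithmic prefactors. They cover every distortion, and both zero and nonzero residuals.

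For small distortion, one geometric quantity governs both bounds. The chords of $F$ can turn by about $\sqrt{2\eta/\kappa}$ radians per unit of logarithmic scale, and a random displacement is shorter by a factor of about $\sqrt n$ along the unknown direction. Root finding becomes hard when the rotation accumulated between these two scales exceeds a right angle.

Several questions remain. The constants in the upper bound have not been optimized, the thresholds are asymptotic in $n$, and we have not tested Algorithm DGN numerically. We have not determined whether $n^{-1}\ln Q$ converges for fixed $\eta$. Our lower bounds use the surplus equation in an essential way, and do not apply when $m=n$. It would also be useful to know which structural properties of particular inverse problems exclude the twisting of Section 4 while allowing a larger distortion.
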